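# A sharp threshold, under LPN, for remaking feedforward minds from internal recordings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ingenia Theorem of van Rooij et al. (2024) concerns an engineer who tries to remake a mind from its behaviour. We ask what changes when the engineer can look inside. We model a brain as a feedforward network of stochastic parts, each meeting at most Δ wires, for fixed Δ ≥ 3. The engineer has the wiring diagram and a read-only electrode on every wire, but each internal electrode is independently and permanently dead with probability q. If q < 1/(Δ−1), every such network can be approximately copied in polynomial time on the distribution of situations observed, even with noisy electrodes. If q > 1/(Δ−1), and learning parity with noise (LPN) is hard at the low noise rate used in public-key cryptography, then every efficiently computable mind has a realisation whose wiring and recordings tell an efficient engineer nothing beyond its behaviour. For some of these networks, no efficient engineer can beat chance. Under LPN, the worst-case value of internal evidence therefore falls from complete to nil at a single point. For Δ = 3, that point is where half of the wires are recorded.

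**Keywords:** artificial intelligence, reverse engineering, multiple realisability, computational complexity, percolation, private circuits

## Introduction

An attempt to remake a mind can draw on several kinds of evidence (Table 1). Van Rooij et al. (2024) studied one of them, samples of situations paired with behaviours. Building on Hirahara (2022), they showed that finding a size-bounded program that predicts such samples better than chance is intractable unless NP ⊆ BPP. They used this against *makeism*, the programme of understanding cognition by rebuilding it. Later work has sharpened the underlying hardness results (Hirahara & Nanashima, 2026) and questioned whether hardness for arbitrary distributions says anything about the human one (Guerzhoy, 2024).

A makeist has a more direct reply. Brains can be mapped and recorded. With enough electrodes, one might model each small part and assemble the models, without ever solving the hard learning problem. Whether remaking is feasible depends on when this reply works.

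**Table 1.** *Evidence and what can be made from it. The last two rows concern feedforward mechanisms of fixed degree Δ.*

| Evidence | Outcome | Assumption | Source |
|---|---|---|---|
| Behaviour | A size-bounded copy can be intractable to find | NP ⊄ BPP | van Rooij et al. (2024) |
| Behaviour | Any efficient copy can be intractable to find | One-way functions | Valiant (1984); Goldreich et al. (1986); Håstad et al. (1999) |
| Wiring and recordings, q < 1/(Δ−1) | Every mechanism can be copied on the observed distribution | None | Theorem 1 |
| Wiring and recordings, q > 1/(Δ−1) | Every efficient mind has a realisation whose recordings give an efficient engineer nothing beyond behaviour | Low-noise LPN | Theorem 2 |

The closest earlier work is on *private circuits* (Ishai et al., 2003). A computation can be protected when each wire leaks with a small constant probability (Ajtai, 2011; Andrychowicz et al., 2016). The explicit construction of Belaïd et al. (2020), for example, tolerates a probability of about 2⁻⁸. Ananth et al. (2018) showed that every leakage probability below one can be tolerated by some finite set of gates. They also showed that every fixed set of gates fails, for their notion of leakage tolerance, at some probability below one. These results are unconditional, but they do not locate the transition. To our knowledge, ours is the first construction to reach a matching impossibility bound. It uses a computational assumption and arbitrary stochastic parts of the given degree.

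Within neuroscience, the limits of internal evidence have been studied through case studies (Jonas & Kording, 2017) and through identifiability (He et al., 2026; Simeon, 2026). Our question is about tractability, and the engineer need not identify the true parts.

### Overview

In **ACT 1** we formalise the problem and show that piecemeal modelling succeeds below the threshold. This is the easier half. In **ACT 2** we show that, just above the threshold, an entire mind can be hidden in the unrecorded wires. The main text gives the ideas, and the Appendix gives complete proofs.

## ACT 1: Assembling the pieces

> *…to divide each of the difficulties under examination into as many parts as possible…*
>
> — René Descartes, *Discourse on Method*, Part II

### Formalising AI-by-Recording

Imagine an engineer who has a complete wiring diagram and places an electrode on every connection. A few of the electrodes do not work.

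> AI-BY-RECORDING (INFORMAL)
>
> *Given:* The wiring of a brain, and recordings from most of its wires.
>
> *Task:* Build any machine that behaves approximately like it.

A **mechanism of degree Δ** is a finite directed acyclic network of *parts* joined by *wires*. Each wire carries one bit. There are n situation wires entering the network and m behaviour wires leaving it. Each part meets at most Δ wires, counting both directions. Its *table* gives a distribution of outgoing bits for every value of its incoming bits. Parts use independent randomness, drawn afresh in each trial. We write W(s) for the random behaviour of mechanism W in situation s.

Before the first trial, each internal wire is independently declared **dead** with probability q. All other wires, including the situation and behaviour wires, are **live**. A **recording** lists the values of the live wires in one trial. Throughout, Δ ≥ 3 and the rational number q ∈ (0,1) are fixed.

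> AI-BY-RECORDING (FORMAL)
>
> *Given:* Numbers ε, δ ∈ (0,1); the wiring diagram and dead wires of a degree-Δ mechanism W with K parts; and recordings of independent trials, with situations drawn from an unknown distribution 𝒟.
>
> *Task:* With probability at least 1−δ over the dead wires and the trials, output a randomised circuit A such that
> $$\mathbb E_{s\sim\mathcal D}\; d_{\mathrm{TV}}\big(A(s),W(s)\big)\le\varepsilon .$$

Here $d_{\mathrm{TV}}$ is total variation distance. Unlike in AI-by-Learning, only the engineer's running time limits the size of A.

### Piecemeal Theorem

**Theorem 1 (Piecemeal Theorem).** *If q < 1/(Δ−1), then AI-by-Recording can be solved in time polynomial in K, 1/ε and 1/δ. The copy reproduces the joint distribution of all live wires to the same accuracy. This remains true if each recorded bit is flipped independently with a fixed, known, rational probability ν < 1/2.*

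*Proof (sketch).* Group together parts that are joined by dead wires. Below the threshold, all these clusters have logarithmic size. Each cluster therefore has only polynomially many patterns of activity on its live wires, and their frequencies can be estimated. The distribution of a recording factorises over clusters, so the estimated pieces can be assembled and their errors merely add. ∎

The factorisation is that of Tian and Pearl (2002). Bhattacharyya et al. (2020) use it to learn causal models with small confounded components.

### Implications

Van Rooij et al. argue that tractably made models of the parts of cognition could not also be tractably combined. Theorem 1 identifies evidence that makes both steps tractable. It applies whatever the mechanism computes, including cryptographic functions. There is no conflict with the Ingenia Theorem, whose engineer sees only behaviour and must respect a size bound.

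One might expect the benefit of recordings to fade gradually as more electrodes fail. We show next that, in the worst case, all of it is lost at once.

## ACT 2: Hiding the mind

> *…we should, on examining its interior, find only parts which work one upon another…*
>
> — G. W. Leibniz, *Monadology*, §17

### Formalising uninformative evidence

A **mind of size λ** is a Boolean circuit M, possibly with fair coins, that has at most λ nodes including its n inputs and m outputs. It specifies a computation and leaves the physical realisation open.

We call recordings uninformative if they can be forged by someone who sees only behaviour. To strengthen the conclusion, we give the engineer more than the wiring diagram. Some parts will be designated *memory parts*. Each has no inputs and emits a fixed bit. The **blueprint** of a mechanism consists of its wiring diagram and the tables of all its other parts.

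We use the following assumption, in the noise regime that Alekhnovich (2003) used for public-key encryption.

> **Assumption (low-noise LPN).** Let $C\in\mathbb F_2^{(3\lambda+1)\times\lambda}$ and $\sigma\in\mathbb F_2^\lambda$ be uniform. Let e have independent entries, each equal to 1 with probability $\lambda^{-1/2}$. No polynomial-size circuit family distinguishes $(C,\,C\sigma+e)$ from a uniform pair with more than negligible advantage.

### Opacity Theorem

**Theorem 2 (Opacity Theorem).** *Let q > 1/(Δ−1) and assume low-noise LPN. There are probabilistic polynomial-time algorithms* Build *and* Forge *with the following properties.*

1. *Given $1^\lambda$ and any mind M of size λ,* Build *outputs a degree-Δ mechanism W with $d_{\mathrm{TV}}(W(s),M(s))\le 2^{-\lambda}$ for every s. The distribution of its blueprint depends only on λ, n and m.*

2. *For every sequence of minds, no polynomial-size observer distinguishes the following experiments with more than negligible advantage. In both, the observer chooses polynomially many situations adaptively.*
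   - ***Real.*** *The observer receives the blueprint and dead wires of W, and a noiseless recording for each chosen situation.*
   - ***Forged.*** Forge *supplies all of these. It is given only $1^\lambda$, n, m and, for each chosen situation s, that situation and one fresh sample of M(s).*

*Proof (sketch).* Above the threshold, the dead wires of a suitable expander contain a giant connected cluster. We represent each private bit as the parity of many wires passing through such an expander. Any change in the private bits can be absorbed along dead paths without disturbing a live wire. This gives hidden addition, by the principle of Chaum's (1988) dining cryptographers.

Multiplication is the obstacle. Near the threshold, the giant cluster contains only a small fraction of the parts, and the builder does not know which. Protocols that need most of their participants to be unobserved are therefore unavailable.

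Noise, however, survives. If a noise bit is the parity of many rarely firing parts, a constant fraction of its noise rate comes from parts attached to the giant cluster. We use this hidden noise to publish LPN encodings of two private bits. Given the encodings, their product is a *linear* function of private bits, up to a random error.

The errors must then be corrected without using multiplication. We show that the encodings remain pseudorandom even if the error is disclosed, so the correction can be done in public. With addition and multiplication available, the mechanism runs a universal circuit on a hidden description of M. ∎

The product identity is a variant of those behind Alekhnovich's encryption scheme and LPN-based inner-product protocols (Couteau & Zarezadeh, 2022).

### Implications

Both corollaries assume q > 1/(Δ−1) and low-noise LPN. As in AI-by-Learning, $B_s$ denotes the set of behaviours appropriate to situation s.

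**Corollary 1 (Recordings add nothing).** *For every polynomial-time engineer who produces a circuit A from blueprints and recordings, there is a polynomial-time engineer who uses only λ and situation–behaviour samples, with the following property. Take any sequence of minds, realised by* Build*. Suppose polynomial-size circuits can sample the situations and decide membership in $B_s$. Then the two engineers achieve the same overall value of $\Pr[A(s)\in B_s]$, up to a negligible difference.*

**Corollary 2 (Chance performance).** *There is an efficiently samplable distribution of degree-Δ mechanisms, each computing a Boolean function up to negligible error, with the following property. For every constant d, every polynomial-time engineer has negligible probability of producing a circuit with accuracy at least $1/2+\lambda^{-d}$ on uniform situations. This holds even with the blueprint and with recordings in situations of the engineer's choice. In particular, AI-by-Recording is intractable.*

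Theorem 1 and the proof of Corollary 2 also show that, under LPN, no construction can satisfy Theorem 2 at any q < 1/(Δ−1).

> **Box 1 — Dead electrodes and noisy electrodes**
>
> Take Δ = 101, so that the threshold is 1%. If 0.9% of the electrodes are dead and the others are wrong 49% of the time, every mechanism can be copied in polynomial time. If 1.1% are dead and the others are perfect, then under LPN the recordings can be worthless. The comparison is asymptotic: the exponent in Theorem 1 grows with Δ, with ν, and as q approaches the threshold.

Corollary 1 needs no description of human behaviour beyond its efficiency conditions. Guerzhoy (2024) points out that this behaviour may have structure that makes it learnable. Whatever that structure is, it cannot by itself make recordings useful above the threshold. An argument that they will help must assume something about the implementation.

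Theorem 2 also extends the underdetermination that van Rooij et al. draw from multiple realisability. Take two algorithms of size λ with the same behaviour, corresponding perhaps to rival cognitive theories. Their forged experiments are identical. Their realisations are therefore indistinguishable to an efficient scientist, even one who knows both theories and holds the recordings.

## Conclusion

For feedforward mechanisms of degree Δ, and assuming low-noise LPN, remaking from recordings is tractable when q < 1/(Δ−1) and intractable when q > 1/(Δ−1). In the second regime, every efficient mind can be realised so that looking inside is no better than watching its behaviour.

The opaque mechanisms are designed, and we do not claim that brains resemble them. They show what computationalism, a wiring diagram and extensive recordings fail to guarantee. We leave open the point q = 1/(Δ−1), an analogue of Theorem 1 for recurrent mechanisms, and the power of electrodes that can also stimulate.

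## APPENDIX

We first collect the tools and then give the proofs. Arithmetic on bits is over $\mathbb F_2$. Constants may depend on Δ, q and ν. We take λ to be large, since Build can pad smaller values. We ignore the exponentially small errors of sampling with fair coins.

**Indistinguishability.** A function is *negligible* if it is $\lambda^{-\omega(1)}$. We write $X\approx Y$ if polynomial-size circuits distinguish X from Y with only negligible advantage.

**Expanders.** The *edge expansion* of a graph is the minimum, over nonempty sets S containing at most half the vertices, of the number of edges leaving S divided by |S|. We use two published results.

> **Proposition A** (Paredes, 2020, Theorem 1.12, with the standard spectral bound on expansion). For each Δ ≥ 3, a polynomial-time algorithm, given $1^j$, constructs a Δ-regular graph on Θ(j) vertices. The girth tends to infinity with j, and the edge expansion is bounded below by a positive constant.

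> **Proposition B** (Alon et al., 2004, Proposition 3.1). Fix p > 1/(Δ−1) and a positive lower bound on edge expansion. There are constants a, g > 0 with the following property. Take a Δ-regular graph with that expansion, V vertices and girth at least g, and retain each edge independently with probability p. With probability $1-2^{-\Omega(V)}$, some component has at least aV vertices.

**Two forms of LPN.** The assumption extends to every noise rate between $\lambda^{-1/2}$ and 1/2, by adding independent noise. It also implies the *syndrome form*: for uniform $H\in\mathbb F_2^{(2\lambda+1)\times(3\lambda+1)}$,

$$(H,He)\approx(H,\text{uniform}).$$

To see this, take a challenge (C, y). Except with exponentially small probability, C has full rank. Choose H uniformly among full-rank matrices with HC = 0, and output (H, Hy). Then H is exponentially close to uniform, and Hy is either He or uniform.

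### Proof of Theorem 1

**Small clusters.** A *cluster* is a connected component of the graph of parts and dead wires. Explore the cluster of a given part, one incident wire at a time. A connected set of at most t parts meets at most (Δ−1)t+1 wires. So the cluster can exceed t parts only if at least t of the first (Δ−1)t+1 wires examined are dead. Since q(Δ−1) < 1, a Chernoff bound gives this probability $2^{-\Omega(t)}$.

Hence, for some t = O(log(2K/δ)), all clusters have at most t parts with probability at least 1−δ/2. The algorithm gives up otherwise.

**Factorisation.** Number the parts 1,…,K in topological order. Let $Y_i$ be the values on the live wires leaving part i. Let $P_i$ be the values on the live wires that enter part i or meet an earlier part of its cluster. Then $P_i$ is determined by $(s,Y_1,\dots,Y_{i-1})$, and $(P_i,Y_i)$ has at most L = Δt bits.

The probability of $(Y_1,\dots,Y_i)$ given s is the product of the first i tables, summed over the values of their dead outgoing wires. Each dead wire occurs in the tables of only one cluster. The sum therefore equals $\prod_Z F_{Z,i}$, over clusters Z, where $F_{Z,i}$ depends only on live wires meeting parts of Z numbered at most i.

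Passing from i−1 to i changes only the factor of the cluster Z containing part i. On histories of positive probability,

$$\Pr[Y_i\mid s,Y_1,\dots,Y_{i-1}]=F_{Z,i}/F_{Z,i-1}.$$

The right side depends only on $(P_i,Y_i)$, so it equals $\Pr[Y_i\mid P_i]$.

**Estimation.** Let $\mu_i$ be the distribution of $(P_i,Y_i)$. For a pattern π of these bits, consider

$$\prod_j\frac{\mathbf 1[\text{recorded bit }j=\pi_j]-\nu}{1-2\nu}.$$

Given the true bits, its expectation is 1 if they equal π and 0 otherwise. Its absolute value is at most $(1-2\nu)^{-L}$. Both this bound and $2^L$ are polynomial in K/δ.

By Hoeffding's inequality, polynomially many trials estimate every $\mu_i(\pi)$ to within $\varepsilon/(2K2^L)$, with probability at least 1−δ/2. Replace negative estimates by zero. The results satisfy $\|\hat\mu_i-\mu_i\|_1\le\varepsilon/(2K)$.

**Assembly.** The circuit A draws $Y_1,\dots,Y_K$ in order from the conditionals of the $\hat\mu_i$, using any distribution where the conditioning mass is zero. The triangle inequality gives

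$$\sum_{p,y}\mu_i(p)\,\big|\mu_i(y\mid p)-\hat\mu_i(y\mid p)\big|\le\sum_{p,y}\big|\mu_i(p,y)-\hat\mu_i(p,y)\big|+\sum_p\big|\hat\mu_i(p)-\mu_i(p)\big|\le\frac{\varepsilon}{K}.$$

Couple A with W step by step. The probability that they first disagree at step i is at most half of the left side. They therefore disagree with probability at most ε/2. Rounding the conditionals to dyadic numbers of polynomial length costs at most another ε/2. ∎

### Proof of Theorem 2

#### Step 1: Affine programs and cables

An *affine program* is a straight-line program with public and private bits. The public bits are the situation, constants, public fair coins, revealed bits, and outputs of Boolean gates on earlier public bits. Their values in one trial form the *transcript*. Private bits are handled by these instructions:

- **Source** creates the sum of λ *grains*. Each grain is a constant or a fresh independent coin of specified bias.
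- **Add** maps (x, y) to x+y.
- **Copy** maps x to (x, x).
- **Scale** maps x to px, for a public bit p.
- **Shift** maps x to x+p, for a public bit p.
- **Reveal** makes x public.

Each private bit is consumed exactly once. An unwanted bit is scaled by zero and revealed. The program can thus compute any affine function of private bits with public coefficients.

We realise each private bit by its own independently generated **cable**. Fix a rational ρ > 0 with q′ = q(1−ρ) > 1/(Δ−1).

1. Take a graph G from Proposition A with V = Θ(λ²) vertices.
2. Mark each edge independently with probability ρ. Subdivide each marked edge by a new vertex, called a *socket*. In the exponentially unlikely event of fewer than 2λ marks, use a fixed set of 2λ edges instead.
3. Attach λ incoming and λ outgoing wires, called *ports*, to distinct sockets chosen uniformly at random.
4. Order the vertices by decreasing distance from the socket of the first outgoing port, and direct all edges forwards. The graph is connected, so every vertex has an outgoing wire.
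5. Make each vertex a *mixer*. Its outgoing bits are uniform subject to all its incident bits summing to zero.

Summing the mixers' constraints shows that the incoming and outgoing ports have the same parity. This parity is the private bit.

Each instruction other than Reveal is realised by λ parts. The ith acts on the ith ports of the cables concerned. For Source it emits the ith grain. For Add, Copy and Scale it applies the operation itself. For Shift, the first part adds p and the others pass their bit on. Reveal is a binary tree of XOR parts. Public bits are computed by gates of fan-in two and distributed by binary copy trees. The result is an acyclic mechanism of degree Δ that executes the program.

Call an edge of G *open* if it is unmarked and dead, and *closed* otherwise. The *core* of a cable is a largest open component. A socket is *anchored* if a dead wire joins it to the core. A port is *tied* if it is dead and its socket is anchored. An index i is *good* for an instruction if all the ith ports that the instruction meets are tied.

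**Lemma 1.** *There is a constant γ > 0 such that, for a program of polynomial length, every instruction has at least γλ good indices with probability $1-2^{-\Omega(\lambda)}$.*

*Proof.* Consider one cable. Each estimate in the next two paragraphs fails with probability $2^{-\Omega(V)}$.

Edges are open independently with probability q′. By Proposition B, the core S has at least aV vertices. By a Chernoff bound, at least (1−q′)ΔV/4 edges are closed. We claim that Ω(V) closed edges meet S. If at most (1−q′)V/8 vertices lie outside S, then at most (1−q′)ΔV/8 edges miss S, and the claim follows. Otherwise S and its complement both have linear size. Expansion then gives Ω(V) edges leaving S, and all of them are closed.

Condition on the set of open edges. Each closed edge is now marked independently with probability ρ/(1−q′) ≥ ρ. If it meets S and is marked, a specified half of it that meets S is dead with probability q. Hence Ω(V) sockets are anchored.

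Now draw the ports one at a time. There are at most ΔV/2 sockets, and only 2λ = o(V) are used. So each port is tied with probability at least a constant θ > 0, whatever happened in earlier draws.

Cables are independent, and an instruction meets at most three of them. Its number of good indices therefore dominates a Binomial(λ, θ³) variable. Take γ = θ³/2 and apply Chernoff and union bounds. ∎

Call the wiring together with its dead set a *layout*. Call the layout *good* if the conclusion of Lemma 1 holds. Put h = ⌊γλ⌋. In each source, call the grains at the first h good indices **hidden** and all others **exposed**. The **summary** of a trial is its transcript together with its exposed grains.

#### Step 2: A recording reveals at most the summary

**Lemma 2.** *There is a probabilistic polynomial-time algorithm* Fill *with the following property. Fix a good layout and any values of the situation, public coins and grains. Given the layout and the resulting summary,* Fill *outputs a recording with exactly the true conditional distribution.*

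*Proof.* Once these values are fixed, only the mixers are random. A mixer with o outgoing wires has $2^{o-1}$ equally likely choices, whatever its inputs. So all assignments to the wires that satisfy every part's constraint are equally likely. Call them *executions*.

Take two settings of the hidden grains that give the same summary. Let d(x) be the difference between the two values of private bit x. We define a set F of wires to flip.

- At each source, include the ports whose grains differ.
- At each other instruction, take its first good index. Include the port at that index of each of its private bits x with d(x) = 1.

In the cable for x, the numbers of incoming and of outgoing ports included are both congruent to d(x) modulo 2. Their total is thus even. All these ports are tied, so their sockets are connected through the core by dead wires. Pair up the sockets, choose a dead path for each pair, and add the sum of these paths modulo 2 to F.

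Flipping F respects every part:

- Each mixer meets an even number of wires of F.
- The source ports change exactly as the grains do.
- The public bits agree in the two settings. So d satisfies the homogeneous linear relation of each Add, Copy, Scale and Shift, and the flips at its chosen index preserve its constraint.
- Each revealed bit has d(x) = 0. So no wire of a Reveal tree or public gate is flipped.

Flipping F is therefore a bijection between the executions of the two settings. Every wire of F is dead, so the two settings give the same distribution of recordings.

Fill substitutes the transcript's public bits into all Scale and Shift instructions. Each revealed bit becomes an affine function of the hidden grains. Gaussian elimination finds values of these grains that give the revealed bits of the transcript. If there are none, Fill outputs ⊥, which cannot happen for a real summary. By induction along the program, any solution reproduces the whole transcript.

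Fill then runs the mechanism with this solution and with the summary's situation, public coins and exposed grains. By the bijection, the resulting recording has the required distribution. ∎

#### Step 3: Multiplication by an affine program

A *fair source* has fair coins as grains. A *noise source* has grains equal to 1 with probability ξ, where ξ is a power of two satisfying

$$\frac{2}{h\sqrt\lambda}\le\xi<\frac{4}{h\sqrt\lambda}.$$

A noise source equals 1 with probability $\eta\le\lambda\xi=O(\lambda^{-1/2})$. The sum of its hidden grains equals 1 with probability

$$\eta_0\ge h\xi(1-h\xi)\ge\lambda^{-1/2}.$$

Let x and y be private bits, and put ℓ = 4λ+1. One **round** draws public uniform $Q\in\mathbb F_2^{\ell\times2\lambda}$ and $w\in\mathbb F_2^\ell$. It creates $\sigma\in\mathbb F_2^{2\lambda}$ from fair sources and $e,f\in\mathbb F_2^\ell$ from noise sources. It reveals the *message*

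$$u=Q\sigma+e+xw,\qquad v=Q^{\mathsf T}f,\qquad v'=\langle w,f\rangle+y.$$

It then privately computes

$$c=\langle u,f\rangle+\langle v,\sigma\rangle+v'x.$$

Each of these operations is affine in private bits, with public coefficients. On expanding c, the terms $\langle Q\sigma,f\rangle$ and $x\langle w,f\rangle$ each occur twice. Hence

$$c=xy+\mathrm{err},\qquad\text{where }\mathrm{err}=\langle e,f\rangle.$$

The error is biased towards zero by a constant:

$$\Pr[\mathrm{err}=0]-\Pr[\mathrm{err}=1]=(1-2\eta^2)^\ell=\Omega(1).$$

To **multiply** x and y, run 2λ²+1 independent rounds, with results $c_j$. Reveal every $c_1+c_j$, which equals $\mathrm{err}_1+\mathrm{err}_j$. Compute the majority of these bits in public, and shift $c_1$ by it. The result is

$$xy+\operatorname{maj}_j(\mathrm{err}_j).\tag{1}$$

By Hoeffding's inequality, this equals xy except with probability $2^{-\Omega(\lambda^2)}$.

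**Lemma 3.** *Fix a good layout, and let E be the exposed grains of a round. For any x and y,*

$$(Q,w,E,\mathrm{err},u,v,v')\approx(Q,w,E,\mathrm{err},R),$$

*where R is an independent uniform string of the same length as the message.*

*Proof.* Adding xw to u and y to v′ preserves uniformity, so we may take x = y = 0. Write $\sigma^\circ,e^\circ,f^\circ$ for the contributions of the hidden grains. They are independent of each other and of E. The vector $\sigma^\circ$ is uniform, and $e^\circ,f^\circ$ have independent entries of rate $\eta_0$. The exposed grains contribute known offsets.

*Replacing u.* Sample E and f. Except with exponentially small probability, f has at most λ nonzero entries. Choose a set T of exactly λ positions containing them, and sample $e^\circ_T$. This fixes err. The other 3λ+1 entries of $e^\circ$ remain independent noise.

Sample the rows $Q_T$. They are linearly independent except with probability at most $2^{-\lambda}$. Extend them to an invertible 2λ×2λ matrix J. Write

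$$J\sigma^\circ=(\alpha,\beta),\qquad Q_{\bar T}=(C'\mid C)\,J.$$

Here $\alpha,\beta\in\mathbb F_2^\lambda$ and $C',C\in\mathbb F_2^{(3\lambda+1)\times\lambda}$ are independent and uniform, and $\alpha=Q_T\sigma^\circ$. Up to known offsets,

$$u_T=\alpha+e^\circ_T,\qquad u_{\bar T}=C'\alpha+\big(C\beta+e^\circ_{\bar T}\big).$$

The variables β and $e^\circ_{\bar T}$ occur nowhere else in the tuple. The whole tuple can therefore be generated from the LPN challenge $(C,\,C\beta+e^\circ_{\bar T})$. If the challenge is uniform instead, then $u_{\bar T}$ is independent and uniform. So is $u_T$, because α then has no other influence. We may thus replace u by an independent uniform string.

*Replacing (v, v′).* After this replacement, $e^\circ$ affects the tuple only through err. Sample E and e. Except with exponentially small probability, there is a set T of exactly λ positions containing the nonzero entries of e. Sample $f^\circ_T$, which again fixes err.

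Up to a known offset, $(v,v')=Hf^\circ_{\bar T}$, where H is the transpose of the rows of $(Q\mid w)$ outside T. This is a uniform (2λ+1)×(3λ+1) matrix. The syndrome form of LPN lets us replace (v, v′) by an independent uniform string. ∎

#### Step 4: Building and forging

Take a polynomial-size universal circuit U over XOR, AND and NOT gates, depending only on λ, n and m. If z describes M, then U(z, s, r) is the output of M in situation s with coins r. Include one fixed zero bit in z.

Build writes the following affine program.

- Each bit of z is a source of constant grains. They are chosen once, uniformly subject to having that bit as their sum. These are the memory parts.
- Each bit of r is a fair source.
- Situation bits are made private by shifting copies of the zero bit.
- The program evaluates U, using Step 3 for every AND gate, and reveals the outputs as its behaviour.

Build realises this program as in Step 1. Only the memory parts depend on M. By (1) and a union bound, the behaviour equals U(z, s, r) except with probability at most $2^{-\lambda}$. This proves the first assertion.

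For the second assertion, we change the real experiment in three stages.

*First*, by Lemma 1 we may assume that the layout is good. We replace each recording by Fill applied to the summary of its trial. Lemma 2 holds for every value of the grains, and the mixers use fresh randomness in each trial. The observer's whole view therefore keeps the same distribution.

*Second*, we replace the messages by uniform strings, one round at a time, across all trials. By (1), the value of every wire of U is determined by z, s, r and the errors. The revealed bits $c_1+c_j$ are determined by the errors too. So a round's hidden grains affect the summaries only through that round's message and error. Moreover, the round's inputs x and y are fixed before its randomness is drawn.

A distinguisher that has z and the layout built in can thus generate the entire interaction around one challenge tuple from Lemma 3. It takes the challenge for x = y = 0, and adds xw and y once they are known. There are polynomially many rounds, so the replacements together change the observer's acceptance probability negligibly.

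*Third*, we replace the revealed outputs by U(z, s, r). This changes each trial with probability at most $2^{-\lambda}$.

Consider the resulting experiment. Every source has a hidden grain. The exposed memory grains are therefore uniform and independent of z. Likewise, r is uniform given the exposed grains. Neither z nor r has any further influence, except through the outputs. So the outputs are a fresh sample of M(s), independent of the rest of the summary given s.

Forge can generate this experiment. It draws the layout and draws the exposed memory grains uniformly, once. In each trial it draws the public coins and the random grains, computes the errors, and draws uniform messages. It inserts its sample of M(s) as the outputs, computes the remaining public bits, and applies Fill. It needs nothing else about M. ∎

### Proofs of the corollaries

*Corollary 1.* The second engineer passes the situation–behaviour samples to Forge and runs the first engineer on the result. Consider an observer who draws situations from the given distribution, runs the first engineer, and accepts if $A(s)\in B_s$ for one fresh s. This observer has polynomial size. Its acceptance probabilities in the real and forged experiments are the two engineers' scores. By Theorem 2, they differ negligibly. ∎

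*Corollary 2.* LPN implies one-way functions, and hence pseudorandom functions (Goldreich et al., 1986; Håstad et al., 1999). Let M compute a pseudorandom function with a random key, one output bit and $n=\lambda^{\Omega(1)}$ input bits. Realise it by Build.

Consider an observer who runs the engineer and then compares A with the behaviour in $\lambda^{2d+1}$ further trials on uniform situations. The observer accepts if the agreement is at least $1/2+\lambda^{-d}/2$, and rejects on seeing ⊥. Whenever A has accuracy at least $1/2+\lambda^{-d}$, the observer accepts in the real experiment with overwhelming probability.

By Theorem 2, we may pass to the forged experiment, which uses M only as an oracle. By pseudorandomness, we may then replace M by a uniformly random function. Except with negligible probability, the test situations are distinct and new. Their labels are then independent fair bits, and by Hoeffding's inequality the observer accepts with negligible probability. The engineer's probability of success is therefore negligible. ∎
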